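# Posterior consistency of the local Dirichlet process for directly observed responses: one predictor versus several

Claude

*Autonomous unpublished manuscript*

**Abstract** The local Dirichlet process (lDP) is a prior for predictor-dependent distributions whose marginals are Dirichlet processes (DPs). We determine whether it inherits the posterior consistency of the DP when the responses are observed directly, without a mixing kernel, and have no ties. The predictors have a positive continuous density on a cube, and the lDP has uniform locations, a fixed precision and a fixed neighborhood radius. With one predictor, the posterior is consistent without any smoothness of the conditional distributions. Although the radius is fixed, the posterior becomes a nearest neighbor rule: the average predictive weight of the nearest $n^u$ observations converges to $u^2$. With two or more predictors and Euclidean or maximum distance, the posterior is inconsistent at every family of non-atomic conditional distributions. A hyperprior on the radius with polynomial mass near zero causes the same inconsistency in every dimension.

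**Keywords** Dead leaves model · Dependent Dirichlet process · Nearest neighbors · Non-parametric Bayes · Posterior consistency · Stick-breaking representation

## 1 Introduction

A basic property of the Dirichlet process (DP) of Ferguson (1973) is that its posterior converges to the distribution generating the data, whatever that distribution is, and does so at the rate $n^{-1/2}$ (Ghosal and van der Vaart 2017, Chap. 4). Many other discrete priors fail when the data are continuous (James 2008; Jang et al. 2010; De Blasi et al. 2013), as can the DP itself when its parameters are given priors (Diaconis and Freedman 1986; Linero 2026).

Priors for distributions that change with predictors are often built to have DP marginals (MacEachern 1999; Griffin and Steel 2006, 2010; see Quintana et al. 2022 for a review). The local Dirichlet process (lDP) of Chung and Dunson (2011) is among the simplest. It scatters sticks and atoms over the predictor space and uses, at each predictor value, those lying within a distance $\psi$. Chung and Dunson valued the DP marginals as a route to posterior consistency and rates of convergence. They also suggested learning $\psi$ from the data.

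The theory developed since then concerns support (Barrientos et al. 2012) and mixture models (Pati et al. 2013; Norets and Pelenis 2014; Norets and Pati 2017; Iturriaga et al. 2024). In a mixture the kernel makes the model dominated, and consistency follows by the method of Schwartz (1965), whether or not the marginals are DPs. That method is unavailable in Ferguson's setting, where the responses are drawn from the random measures themselves. To our knowledge, consistency of the lDP in this setting has not been studied.

This article settles the question for responses without ties, uniform locations, a fixed precision, and predictors with a positive continuous density on a cube. One might expect a fixed radius to act as a fixed bandwidth and leave a bias. With one predictor it does not. The posterior is consistent and weights the nearest neighbors according to a law that is free of all hyperparameters. With several predictors and Euclidean or maximum distance, the posterior is inconsistent at every non-atomic truth, because a few atoms keep a fixed share of the local mass. Thus the DP marginals, which are the same in both cases, do not decide consistency.

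Section 2 describes the lDP and its posterior. Section 3 states the consistency results, and Sect. 4 gives the estimates behind them. Section 5 contains a discussion. All proofs are in the Appendix.

## 2 The local Dirichlet process and its posterior

### 2.1 Formulation

Let $\mathcal X=[0,1]^p$, let $\Omega$ be a Polish space, and let $B(\gamma)$ be the open ball in $\Re^p$ with center $\gamma$ and radius $\psi>0$. Draw independently $\Gamma_h\sim H$, $V_h\sim\text{Beta}(1,\alpha)$ and $\theta_h\sim G_0$ for $h\ge1$. The lDP is the law of $\mathcal G=\{G_x:x\in\mathcal X\}$, where

$$G_x=\sum_{h=1}^\infty p_h(x)\delta_{\theta_h},\qquad p_h(x)=V_h1\{x\in B(\Gamma_h)\}\prod_{l<h}\big(1-V_l1\{x\in B(\Gamma_l)\}\big).\tag{1}$$

Each $G_x$ is $\text{DP}(\alpha G_0)$. The model is $Y_i\mid X_i,\mathcal G\sim G_{X_i}$, independently for $i=1,\dots,n$. Two conditions are assumed throughout.

**Condition 1** The distance is Euclidean or maximum distance, $G_0$ is non-atomic, and $H$ is uniform on a bounded set $\mathcal X'$ containing $B(x)$ for every $x\in\mathcal X$. The precision $\alpha>0$ is fixed, and so is $\psi$, except in Sect. 3.3.

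**Condition 2** The pairs $(X_i,Y_i)$ are iid. The law $Q$ of $X_i$ has a continuous, strictly positive density $q$ on $\mathcal X$. The true conditional laws $\mathcal F=\{F_x\}$ of $Y_i$ are measurable in $x$, and the marginal law of $Y_i$ is non-atomic.

With $d_P$ the Prokhorov distance, we use the loss

$$\ell(\mathcal G,\mathcal F)=\int d_P(G_x,F_x)\,Q(\mathrm dx).$$

The posterior $\Pi_n$ is *consistent* if $\Pi_n\{\ell(\mathcal G,\mathcal F)>\eta\}\to0$ almost surely for every $\eta>0$. The support of the prior is no obstacle in any dimension.

**Lemma 1** *If $G_0$ has support $\Omega$, then $\{\ell(\mathcal G,\mathcal F)<\eta\}$ has positive prior probability for every $\mathcal F$ and every $\eta>0$.*

### 2.2 Posterior distribution

Let $K_i$ be the index of the atom drawn by subject $i$. Under Condition 2 the responses are distinct. The posterior is therefore obtained by conditioning the locations, sticks and indices on $K_1,\dots,K_n$ being distinct, setting $\theta_{K_i}=Y_i$, and drawing the other atoms from $G_0$. We always use this version. The posterior of the weights depends only on the predictors, and its normalizing constant is

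$$Z_n=\Pr(K_1,\dots,K_n\text{ are distinct}\mid X_1,\dots,X_n).$$

Let $\sigma$ be the permutation with $K_{\sigma(1)}<\dots<K_{\sigma(n)}$. We refer to $t=1,\dots,n$ as time, and to the atom with index $K_{\sigma(t)}$ as atom $t$. Put $x_t=X_{\sigma(t)}$, $\gamma_t=\Gamma_{K_{\sigma(t)}}$, $B_t=B(\gamma_t)$, and

$$m_t(\gamma)=\#\{s\ge t:x_s\in B(\gamma)\},\qquad m_t=m_t(\gamma_t),$$

$$a(m)=\frac{\alpha}{(m+\alpha-1)(m+\alpha)},\qquad D_t=\int\frac{m_t(\gamma)}{m_t(\gamma)+\alpha}\,\mathrm d\gamma .$$

The subjects are removed one at a time, and $m_t$ counts those remaining in the ball that removes $x_t$. We have $|B(0)|/(1+\alpha)\le D_t\le|\mathcal X'|$.

**Lemma 2** *The posterior density of $(\sigma,\gamma_1,\dots,\gamma_n)$ is $z/Z_n$, where*

$$z=\prod_{t=1}^n1\{x_t\in B_t\}\frac{a(m_t)}{D_t}.\tag{2}$$

*Given these variables, the weight of atom $t$ at $x$ has mean*

$$\bar p_t(x)=v_t1\{x\in B_t\}\prod_{s<t}\big(1-v_s1\{x\in B_s\}\big)\prod_{s\le t}\frac1{1+\lambda_s(x)}\tag{3}$$

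*and second moment at most $3\bar p_t(x)/m_t$, where*

$$v_t=\frac2{m_t+\alpha+1},\qquad\lambda_s(x)=\frac1{D_s}\int_{B(x)}a(m_s(\gamma)+1)\,\mathrm d\gamma .$$

Summing over the order of the occupied atoms is a familiar device. As $\alpha\to0$ the lDP becomes the dead leaves model, for which such formulas are given by Bordenave et al. (2006). See also Griffin and Steel (2010).

## 3 Posterior consistency

### 3.1 One predictor

**Theorem 1** *Let $p=1$. Under Conditions 1 and 2, the posterior is consistent.*

No continuity of $x\mapsto F_x$ is required, and $\psi$ may even exceed the length of $\mathcal X$. The next result shows how the posterior localizes. Let $\bar w_i(x)$ be the posterior mean of $w_i(x)=G_x(\{Y_i\})$, which is the predictive probability that a new response at $x$ equals $Y_i$. Let $\mathcal N_u(x)$ index the $\lfloor n^u\rfloor$ predictor values nearest to $x$.

**Theorem 2** *Let $p=1$. Under Conditions 1 and 2, for every $u\in(0,1)$,*

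$$\int\sum_{i\in\mathcal N_u(x)}\bar w_i(x)\,Q(\mathrm dx)\longrightarrow u^2\quad\text{a.s.}\tag{4}$$

*If $\Omega=\Re$ and every $F_x$ is non-atomic, the posterior mean $\hat G_x$ satisfies, for every $\eta>0$,*

$$n^{\eta}\int\sup_y\big|\hat G_x(-\infty,y]-F_x(-\infty,y]\big|\,Q(\mathrm dx)\longrightarrow\infty\quad\text{a.s.}\tag{5}$$

In other words, a new subject copies the response of its $R_n$th nearest neighbor, and $\log R_n/\log n$ converges in law to $\text{Beta}(2,1)$. The limit involves none of $\alpha$, $\psi$, $G_0$, $q$ or $\mathcal F$. Using all scales at once has a cost. By (5), no polynomial rate is attained in Kolmogorov distance, even when the response is independent of the predictor.

### 3.2 Several predictors

Write $p_*(x)=\max_hp_h(x)$ for the largest weight of $G_x$.

**Theorem 3** *Let $p\ge2$. Under Conditions 1 and 2 there is $c>0$, not depending on $\mathcal F$, such that almost surely, for all large $n$,*

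$$\Pi_n\Big\{\int p_*\,\mathrm dQ\le c\Big\}\le2\mathrm e^{-n}.\tag{6}$$

*If every $F_x$ is non-atomic, there is $\eta>0$ such that $\Pi_n\{\ell(\mathcal G,\mathcal F)\ge\eta\}\to1$ almost surely.*

This includes the case $F_x\equiv G_0$, in which the prior is centered at the truth. The failure comes from the shape of the neighborhoods, and other neighborhoods avoid it. Let $\mathsf h:[0,1]\to\mathcal X$ be the Hilbert space-filling curve and $\mathsf T$ a Borel right inverse of $\mathsf h$.

**Corollary 1** *Let $p\ge2$ and $G_x=G'_{\mathsf T(x)}$, where $\{G'_t\}$ is an lDP on $[0,1]$ satisfying Condition 1. This prior has $\mathrm{DP}(\alpha G_0)$ marginals, and its posterior is consistent under Condition 2.*

### 3.3 Unknown neighborhood size

**Theorem 4** *Let $p\ge1$, and give $\psi$ a prior with $\Pr(\psi\le t)\ge t^\beta$ for some $\beta>0$ and all small $t$. Assume Condition 1 given $\psi$, and Condition 2 with every $F_x$ non-atomic. Then there is $\eta>0$ such that $\Pi_n\{\ell(\mathcal G,\mathcal F)\ge\eta\}\to1$ almost surely.*

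The theorem covers gamma priors and uniform priors on $(0,b)$. These do not repair Theorem 3, and they destroy the consistency in Theorem 1.

## 4 Structure of the posterior

### 4.1 The probability of no ties

For $p\ge2$, put $\kappa=2/(p+1)$ for Euclidean distance and $\kappa=1/p$ for maximum distance. In both cases $\kappa\le2/3$.

**Theorem 5** *Under Conditions 1 and 2, almost surely, $Z_n^{1/n}\asymp n^{-1}\log n$ if $p=1$, and $Z_n^{1/n}\asymp n^{-\kappa}$ if $p\ge2$.*

For the DP the corresponding order is $n^{-1}$. The following heuristic explains the difference. The density (2) favors small $m_t$, so the posterior peels the sample from its boundary. The centers whose balls cut off between one and $m$ remaining points occupy a volume of order $(m/n)^\kappa$, with $\kappa=1$ when $p=1$. A ball with $m$ points has weight about $m^{-2}$ and can remove any of them. One step thus has total weight about $n^{-\kappa}\sum_{m\le n}m^{\kappa-2}$. The sum diverges only for $p=1$. In that case the $m_t$ are large and the sticks are small, whereas for $p\ge2$ both are of order one.

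### 4.2 One predictor

Consider pairs $x_t<e_t$, $t=1,\dots,N$, on the line, where $e_t$ stands for the right endpoint of $B_t$. Their *word* is the left-to-right order of these $2N$ labeled symbols. We build it backward in time, inserting the pairs $t=N,\dots,1$. Before the $r$th insertion, the symbols present determine $2r-1$ *slots*, numbered from the left. The endpoint enters a slot $j_t$ and the point enters a slot $j'_t\le j_t$. Words correspond one-to-one to sequences of such slot pairs. Since each endpoint has its own point on its left,

$$\text{at least }(l-1)/2\text{ of the points present lie to the left of slot }l.\tag{7}$$

Inequality (7) gives our upper bounds. The next lemma matches them up to a factor $\mathrm e^{o(N)}$, and this precision is needed for Lemma 4.

**Lemma 3** *If $U_1,U_2,\dots$ are iid uniform on $[0,1]$, then almost surely*

$$S_N:=\sum_\sigma\prod_{t=1}^N\int_{U_{\sigma(t)}}^1a\big(\#\{s\ge t:U_{\sigma(s)}<e\}\big)\,\mathrm de\ \ge\ \mathrm e^{-o(N)}\frac{(\alpha\log N)^N}{N!}.$$

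**Lemma 4** *Let $p=1$, $0\le u_1<u_2\le1$ and $\eta>0$. There is $\epsilon>0$ such that, almost surely, the posterior probability of the following event tends to one: for every $E\subset\{1,\dots,n\}$ with $\#E\le\epsilon n$,*

$$\sum_{t\notin E:\ n^{u_1}\le m_t\le n^{u_2}}\ \int_{|x-x_t|\le\psi/2}\bar p_t(x)\,Q(\mathrm dx)\ \ge\ u_2^2-u_1^2-\eta .$$

### 4.3 Several predictors

For $p\ge2$ we reduce the problem to opaque balls by a coloring argument, in the spirit of the random sampling of Clarkson and Shor (1989). Opaque balls are handled by the following bound.

**Lemma 5** *Let $p\ge2$. The probability that $\mathcal X\cap B(\Gamma_t)\not\subset\bigcup_{s<t}B(\Gamma_s)$ for every $t\le N$ is at most $(CN^{-\kappa})^N$, where $C$ does not depend on $N$.*

## 5 Discussion

For directly observed responses without ties, consistency of the lDP is decided by the geometry of its neighborhoods. Intervals of fixed length give a nearest neighbor rule that is consistent without smoothness assumptions, like the rules of Stone (1977). Balls and cubes in higher dimensions give an inconsistent posterior.

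These results do not concern lDP mixtures, in which ties among the latent variables are unobserved. Theorem 3 supports the caution of De Blasi et al. (2015) about applying discrete priors to continuous data, and shows that DP marginals offer no protection. We have not determined the exact rate in Theorem 1, nor whether the posterior mean is consistent when $p\ge2$.

## Appendix

Constants $c,C$ may change from line to line and depend only on $p,\alpha,\psi,q,\mathcal X'$ and the distance. We write $L=\log n$. Let $\varphi(x)$ be the first coordinate of $x$ for Euclidean distance, and the sum of the coordinates for maximum distance.

We bound posterior probabilities in the standard way (Schwartz 1965). We bound $Z_n$ from below almost surely and bound $\mathrm E\{Z_n\Pi_n(\mathcal E)\}$ from above. Markov's inequality and the Borel–Cantelli lemma then apply. For an event $\mathcal E$ determined by $(x_t,\gamma_t)_{t\le n}$, Lemma 2 gives

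$$\mathrm E\{Z_n\Pi_n(\mathcal E)\}=\nu(\mathcal E):=n!\int_{\mathcal E}z\prod_tQ(\mathrm dx_t)\,\mathrm d\gamma_t .\tag{8}$$

### Proof of Lemma 1

By Lusin's theorem, $x\mapsto F_x$ is uniformly continuous on a compact set $A$ with $Q(A)>1-\eta/4$. Take the balls that meet $\mathcal X$ and have centers on a fine grid, ordered by increasing $\varphi$ of the center. The function $\varphi$ has a unique minimizer $\omega$ on the closure of $B(0)$. Hence the first ball covering $x$ has its center near $x+\omega$, uniformly in $x$. The points first covered by a given ball therefore form a piece whose diameter tends to zero with the mesh.

For each ball choose a finitely supported law within $\eta/4$ of $F_x$ for all $x\in A$ in its piece. Represent this law by consecutive atoms located at the center, with last stick equal to one. The resulting finite configuration has loss at most $\eta/2$. All sufficiently small perturbations of its parameters have loss below $\eta$, whatever the later atoms are, and they have positive prior probability. ∎

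### Proof of Lemma 2

Fix $\sigma$ and indices $0=h_0<h_1<\dots<h_n$. The probability $\prod_tp_{h_t}(x_t)$ factors over the atoms. Index $h_t$ contributes $1\{x_t\in B_t\}V_{h_t}(1-V_{h_t})^{m_t-1}$, and an index $h_{t-1}<h<h_t$ contributes $(1-V_h)^{m_t(\Gamma_h)}$. Now

$$\mathrm EV(1-V)^{m-1}=a(m),\qquad \mathrm E(1-V)^{m_t(\Gamma)}=1-D_t/|\mathcal X'|.$$

Summing over $h_t-h_{t-1}$ gives $|\mathcal X'|/D_t$. Since $\gamma_t$ has prior density $1/|\mathcal X'|$, this proves (2).

Given $\sigma$ and the $\gamma_t$, the occupied sticks and the blocks of unoccupied atoms between them are independent. The stick of atom $t$ is $\text{Beta}(2,\alpha+m_t-1)$, with mean $v_t$ and second moment at most $3v_t/m_t$. Inserting the factors $1-V_h1\{x\in B(\Gamma_h)\}$ in the $s$th block replaces $D_s$ by $D_s(1+\lambda_s(x))$ in the geometric sum. This proves (3). The other factors of the weight are at most one, which gives the bound on the second moment. ∎

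### Proof of Lemma 3

Put $r_0=(\log N)^3/N$, $r_1=(\log N)^{-2}$ and $\Lambda=\log(r_1/r_0)\sim\log N$. Almost surely, for large $N$, we have $\max_iU_i\le1-N^{-3}$, and every interval of length $r\ge r_0$ contains at most $(1+o(1))Nr$ points. The second fact follows from Bernstein's inequality on a grid.

Replace each upper limit of integration by $U_{\sigma(t)}+r_1$. This increases at most $2Nr_1$ of the integrals, each by a factor at most $1+N^3$, so it increases $S_N$ by at most a factor $\mathrm e^{o(N)}$. Next represent $\sigma$ as the increasing order of $(T_1,\dots,T_N)\in[-r_1,1]^N$. Each order occupies volume $(1+r_1)^N/N!$. Hence

$$S_N\ge\mathrm e^{-o(N)}N!\int\prod_ia(M_i)\,\mathrm dT_i\,\mathrm de_i,\qquad M_i=\#\{k:T_k\ge T_i,\ U_k<e_i\},$$

where we integrate over $T_i<U_i<e_i$ with $\rho_i:=e_i-T_i\in[r_0,r_1]$.

Give the pairs $(T_i,e_i)$ independent probability densities $1/(\Lambda\rho_i^2)$ on these regions. Then $\log(\rho_i/r_0)/\Lambda$ and $(U_i-T_i)/\rho_i$ are independent and uniform on $[0,1]$. An index $k\ne i$ is counted in $M_i$ only if $U_k\in(T_i,e_i)$ and $U_k-T_k<\rho_i$. Given $\rho_i$, the latter event has probability at most $\{1+\log(\rho_i/r_0)\}/\Lambda$. As $Nr_0/\Lambda\to\infty$,

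$$\mathrm E(M_i+\alpha\mid T_i,e_i)\le(1+o(1))N\rho_i\,\frac{1+\log(\rho_i/r_0)}{\Lambda}.$$

The logarithm of the last fraction has mean $-1+o(1)$. Using $a(m)\ge\alpha(m+\alpha)^{-2}$ and Jensen's inequality twice,

$$\log S_N\ge\log N!+\sum_i\mathrm E\log\{a(M_i)\Lambda\rho_i^2\}-o(N)\ge\log N!+N\{\log(\alpha\Lambda)-2\log N+2\}-o(N).$$

Stirling's formula completes the proof. ∎

### Proof of Theorem 5 for $p=1$

*Lower bound.* Fix an integer $J\ge2/\psi$ and define cells $I_k=((k-1)/J,k/J]$ for $k\in\mathbb Z$. We write $\zeta_J$ for nonnegative numbers that tend to zero as $J\to\infty$ and may change from line to line. Bounds involving $\zeta_J$ hold for all large $n$, given $J$.

Let $\mathbf N=(N_1,\dots,N_J)$ be the cell counts. Call $\mathbf N$ *typical* if $|N_k/(nQ(I_k))-1|\le1/J$ for all $k$. Almost surely this holds for large $n$.

A *sweep* is a sequence $\mathbf k=(k_1,\dots,k_n)$ containing each $k$ exactly $N_k$ times, with the following property. For $k_*=k_n$, the entries below $k_*$ are nondecreasing, those above $k_*$ are nonincreasing, and those equal to $k_*$ come last. Define

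$$d_t(\mathbf k)=2\psi+\frac{\max_{s\ge t}k_s-\min_{s\ge t}k_s+1}{J},\qquad b_k=\frac{\mathrm e\alpha L}{JN_k},\qquad\Psi(\mathbf N)=\prod_kb_k^{N_k}\sum_{\mathbf k}\prod_t\frac1{d_t(\mathbf k)},$$

where the sum is over sweeps.

In (2), keep only the orders whose sequence of cells is a sweep. Require the right endpoint of $B_t$ to lie in $I_{k_t}$ if $k_t\le k_*$, and the left endpoint otherwise. Then $D_t\le d_t(\mathbf k)$, and $m_t$ counts only points of $I_{k_t}$. The sum over orders within cells and the integral over endpoints therefore factor by cell.

Transform each cell by its conditional distribution function, whose derivative is within a factor $\mathrm e^{\zeta_J}$ of $J$. By Lemma 3 and its reflection, cell $k$ contributes at least $(\mathrm e^{-\zeta_J}\alpha L/J)^{N_k}/N_k!$. Thus almost surely, for large $n$,

$$Z_n\ge\mathrm e^{-\zeta_Jn}\Psi(\mathbf N).\tag{9}$$

Since $b_k\asymp L/n$, it follows that $Z_n\ge(cL/n)^n$.

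*Upper bound.* We first show that for any $N$ and any numbers $M_t\ge1$,

$$\text{Leb}\big\{(x_t,\gamma_t)_{t\le N}:x_t\in\mathcal X\cap B_t,\ \#\{s\ge t:x_s\in B_t\}\le M_t\text{ for all }t\big\}\le\frac{C^N}{(2N)!}\prod_tM_t^2 .\tag{10}$$

Cut $\mathcal X$ into intervals shorter than $\psi$. Classify each pair by the interval containing $x_t$ and by the sign of $x_t-\gamma_t$. Let $b$ be the number of classes.

In a class with $\gamma_t\le x_t$, the ball $B_t$ contains all points of the class to the left of $e_t=\gamma_t+\psi$. By (7), the word of the class has $j_t\le2M_t$, so there are at most $\prod4M_t^2$ possible words. If the class has $N'$ pairs, each word has volume at most $(2\psi)^{2N'}/(2N')!$. The other sign is symmetric. There are $b^N$ classifications, and the product of the $1/(2N')!$ is at most $b^{2N}/(2N)!$. This proves (10).

From now on, $M_t$ is the power of two with $M_t/2<m_t\le M_t$. Since $a(m_t)\le CM_t^{-2}$, (8) and (10) show that each value of $(M_1,\dots,M_n)$ has $\nu$-measure at most $(C/n)^n$. There are at most $(CL)^n$ values, so $\mathrm EZ_n\le(CL/n)^n$. The almost sure bound follows. ∎

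### Proof of Lemma 4

It suffices to prove the bound with $C\eta$ in place of $\eta$, for $\eta\le1/2$. We shall choose $\epsilon$ small depending on $\eta$, and then $J$ large. Put $\delta=J^{-2}$, and assume that $\mathbf N$ is typical.

*Step 1: the order is nearly a sweep.* Call atom $t$ *wide* if $m_t>\delta n$. At most $C_\delta^nL^{(1-\delta^2)n}$ values of $(M_1,\dots,M_n)$ allow more than $\delta^2n$ wide atoms, where $C_\delta$ does not depend on $n$. By the preceding proof, their posterior probability tends to zero almost surely. We assume henceforth that at most $\delta^2n$ atoms are wide.

A cell is *full* at time $t$ if it contains more than $\delta n$ of the points $x_s$, $s\ge t$. Let $\tau_k$ be the last time at which $I_k$ is full, with $\tau_0=\tau_{J+1}=0$. The times $\tau_1,\dots,\tau_J$ are distinct. Because $\psi\ge2/J$,

$$\text{a ball containing }x\in I_k\text{ contains }I_{k+1},\text{ or contains }I_{k-1}\text{ and the part of }I_k\text{ left of }x.\tag{11}$$

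For $1\le k\le J$ we have $N_k>2\delta n$, so some atom $t\le\tau_k$ with $x_t\in I_k$ is not wide. Its ball contains no full cell. By (11), $\min(\tau_{k-1},\tau_{k+1})<\tau_k$. Hence there is $k_*$ with

$$\tau_0<\tau_1<\dots<\tau_{k_*}>\dots>\tau_J>\tau_{J+1}.$$

Call atom $t$ *regular in cell $k$* if $x_t\in I_k$, $k\ne k_*$, $t\le\tau_k$, and $t$ is not wide. Let $n_k$ be the number of these atoms. The other $n_0$ atoms are *exceptional*. Then $N_k-n_k\le2\delta n$ for $k\ne k_*$, and $n_0\le Cn/J$.

If $t$ is regular in cell $k<k_*$, both $I_k$ and $I_{k+1}$ are full at time $t$. By (11), $t>\tau_{k-1}$, and $B_t\cap I_k$ is the part of $I_k$ to the left of an endpoint $e_t\in I_k$. Cells $k>k_*$ are treated by reflection throughout.

Form the word of the regular pairs in each cell. By (7), $m_t\ge(j_t+1)/2$. Define

$$a^*(j)=a\Big(\frac{j+1}2\Big),\qquad v^*(j)=\frac4{j+3+2\alpha}.$$

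Since $a(m)(m+\alpha+1)$ is decreasing in $m$, regular atoms satisfy

$$v_t\le v^*(j_t),\qquad a(m_t)\le a^*(j_t)\,v_t/v^*(j_t).\tag{12}$$

Call a regular atom *loose* if $v_t<(1-\eta)v^*(j_t)$.

*Step 2: comparison with independent insertions.* The *pattern* $\pi$ of a configuration records $k_*$, the times and cells of the regular atoms and, for each exceptional atom, $M_t$ and the cells containing the two endpoints of $B_t$.

A pattern determines a sweep $\mathbf k(\pi)$ as follows. List the cells of the regular atoms in time order. Insert $N_k-n_k$ copies of $k$ just after the last $k$, and append $N_{k_*}$ copies of $k_*$.

Suppose the regular time $t$ has position $t'$ in this sweep. Every cell appearing from position $t'$ onward is full at time $t$, and the full cells are consecutive. So the centers whose balls contain a full cell cover a length at least $d_{t'}(\mathbf k(\pi))-2/J$. Hence $D_t\ge\mathrm e^{-\zeta_J}d_{t'}(\mathbf k(\pi))$. All $D_t$ and $d_t$ lie between positive constants, so

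$$\prod_tD_t^{-1}\le\mathrm e^{\zeta_Jn}\prod_td_t(\mathbf k(\pi))^{-1}.\tag{13}$$

Define a law $P_\pi$ for the regular pairs. All insertions are independent, and the $r$th insertion in a cell uses the slots $1\le j'\le j\le2r-1$ with probability $a^*(j)/c_r$. Given the word, the symbols are placed at uniform order statistics in the cell. Here

$$ja^*(j)=4\alpha/j+O(j^{-2}),\qquad c_r=\sum_{j\le2r-1}ja^*(j)=4\alpha\log r+O(1).\tag{14}$$

In (8), apply (12) and (13), bound $q$ on $I_k$ by $\mathrm e^{\zeta_J}JN_k/n$, and integrate out the exceptional pairs by (10). Each word in cell $k$ has volume $J^{-2n_k}/(2n_k)!$. For any event $\mathcal E$ determined by the regular pairs, we obtain

$$\nu(\mathbf N,\pi,\mathcal E)\le W_\pi P_\pi(\mathcal E),\qquad\nu(\mathbf N,\pi,\text{ more than }\epsilon n\text{ loose atoms})\le W_\pi(1-\eta)^{\epsilon n},\tag{15}$$

where

$$W_\pi=\mathrm e^{\zeta_Jn}\,n!\,\frac{C^{n_0}}{(2n_0)!}\prod_{k\ne k_*}\frac{\{4\alpha LN_k/(Jn)\}^{n_k}}{(2n_k)!}\prod_t\frac1{d_t(\mathbf k(\pi))}.$$

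We now sum over patterns. Apply Stirling's formula, giving each atom a factor $n/\mathrm e$ from $n!$. A regular atom in cell $k$ contributes $\mathrm e\alpha LN_k/(Jn_k^2)\le\mathrm e^{\zeta_J}b_k$. An exceptional atom has at most $CJ^2L$ possible records. Summed over these, it contributes at most $CJ^2(n/n_0)^2\min_kb_k$.

Since $n_0\le Cn/J$, we have $\{CJ^2(n/n_0)^2\}^{n_0}\le\mathrm e^{\zeta_Jn}$. Given the sweep, there are at most $\mathrm e^{\zeta_Jn}$ choices of the numbers $n_k$ and of the exceptional times, and these determine the cells of the regular atoms. Therefore

$$\sum_\pi W_\pi\le\mathrm e^{\zeta_Jn}\Psi(\mathbf N).\tag{16}$$

Divide (15) by $\Psi(\mathbf N)$, sum over $\pi$ and over the at most $(n+1)^J$ typical $\mathbf N$, and use (9) and (16). We conclude that for each $\beta>0$ and all large $J$, the following two events have posterior probability tending to zero almost surely:

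(i) more than $\epsilon n$ atoms are loose;

(ii) the regular pairs belong to $\mathcal E_\pi$, where the $\mathcal E_\pi$ are any events with $P_\pi(\mathcal E_\pi)\le\mathrm e^{-\beta n}$.

*Step 3: a lower bound for the weights.* Fix $\pi$ and a set $E'$ of at most $2\epsilon n$ times. For regular $t$ let

$$\xi_t=1\{t\notin E'\}\,\xi(j_t),\qquad\xi(j)=1\{n^{u_1+\eta}\le j\le n^{u_2-\eta}\}.$$

In each cell $k\ne k_*$ we attach numbers $g_l\in[0,1]$ to the slots, starting from a single slot with value zero. For $s=n,\dots,1$, do the following.

(a) If $s$ is regular in cell $k$, insert its pair. The parts of a divided slot inherit its value. Then replace $g_l$ by $g_l+v^*(j_s)(\xi_s-g_l)$ in the $j_s+1$ slots to the left of $e_s$.

(b) If $s$ is exceptional with an endpoint in cell $k$, multiply $g_l$ by $1-\min(1,4/M_s)$ for $l\le2M_s+1$.

(c) In every case, then divide each $g_l$ by $1+C_0l^{-2}$, where $C_0$ is a constant chosen below.

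Let $g(x)$ be the final value of the slot containing $x$, with $g=0$ on $I_{k_*}$. We claim that for almost every $x\in I_k$,

$$\sum_{t\text{ regular in cell }k}\xi_t\frac{v^*(j_t)}{v_t}\bar p_t(x)\ge(1-\zeta_J)g(x).\tag{17}$$

Unwinding the recursion writes $g(x)$ as a sum of products of the same form as (3). We compare the factors at times $s\le t\le\tau_k$. Let $l$ be the slot of $x$ in the word formed by the times $\ge s$. The cells $I_k$ and $I_{k+1}$ are full at time $s$. By (7) and (11), every $\gamma\in B(x)$ has $m_s(\gamma)>\delta n$ or $m_s(\gamma)\ge(l-1)/2$. Consequently

$$\lambda_s(x)\le C_0l^{-2}+C(\delta n)^{-2}$$

for a suitable $C_0$. So (c) accounts for the last product in (3), up to a factor $1-o(1)$.

The wide atoms together contribute a factor at least $1-2\delta$. An exceptional atom that covers $x$ and is not wide has an endpoint in $I_k$, and satisfies $l\le2M_s+1$ and $v_s\le\min(1,4/M_s)$. It is accounted for by (b). Regular atoms of cell $k$ are accounted for by (a) and (12). Regular atoms of other cells either miss $I_k$ or come after time $\tau_k$. This proves (17).

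*Step 4: a martingale.* Under $P_\pi$ we follow the quantity

$$A=\sum_{\text{cells}}\sum_lg_l\log l .$$

At each time, (a) and (b) change $A$ by at most $CL$, because (b) acts on at most two cells. Operation (c) changes $A$ by at most $CJ$.

Consider the $r$th insertion in a cell, at a time outside $E'$. Put $R=2r-1$ and $\bar g_j=j^{-1}\sum_{l\le j}g_l$. Insertion in the slots $(j',j)$ changes $A$ by

$$g_{j'}\log(j'+1)+g_j\log(j+2)+\sum_{j'<l\le j}g_l\log\frac{l+1}l+\sum_{l>j}g_l\log\frac{l+2}l ,$$

which equals

$$(g_{j'}+g_j)\log j+2\sum_{l>j}\frac{g_l}l+O\Big(1+\log\frac j{j'}\Big).$$

The replacement in (a) adds $4(\xi(j)-\bar g_j)\log j+O(1)$. Given $j$, the slot $j'$ is uniform on $\{1,\dots,j\}$. The mean change given $j$ is therefore

$$\{4\xi(j)+g_j-3\bar g_j\}\log j+2\sum_{l>j}\frac{g_l}l+O(1).$$

Multiply by $1/j$ and sum over $j\le R$. The coefficient of $g_l$ is

$$\frac{\log l}l-3\sum_{j=l}^R\frac{\log j}{j^2}+\frac2l\sum_{j<l}\frac1j=O\Big(\frac1l+\frac{\log R}R\Big),$$

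since the leading terms cancel. The terms containing $g$ thus sum to $O(\log R)$, whatever the current values are. By (14), for $r\ge n/L$ the conditional mean change of $A$ in (a) is

$$\frac4{\log r}\sum_{j\le R}\frac{\xi(j)\log j}j+O(1)\ \ge\ 2L\{u_2^2-u_1^2-4\eta-o(1)\}.$$

This bound applies at all but $2\epsilon n+n_0+Jn/L$ times. Take $\epsilon\le\eta$ and $J$ large. The final number of slots in a cell is at most $2n+1$. Azuma's inequality therefore gives

$$\sum_{\text{cells}}\sum_lg_l\ge\frac A{\log(2n+1)}\ge2n(u_2^2-u_1^2-C\eta)\tag{18}$$

outside an event of $P_\pi$-probability at most $\mathrm e^{-c\eta^2n}$. The constants do not depend on $J$.

*Step 5: conclusion.* Cell $k$ has $R_k=2n_k+1$ slots. Given the words, their relative lengths $\Delta_{kl}$ are uniform on the simplex, independently over cells. Write $\Delta_{kl}=\mathsf E_{kl}/\sum_{l'}\mathsf E_{kl'}$ with standard exponential variables $\mathsf E_{kl}$. Then $R_k\Delta_{kl}=\mathrm E(\mathsf E_{kl}\mid\Delta)$. For $A'=\sum_{k,l}g_{kl}R_k\Delta_{kl}$ and $y>0$, Jensen's inequality gives, conditionally on the words,

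$$\mathrm E\,\mathrm e^{-yA'}\le\prod_{k,l}(1+yg_{kl})^{-1}\le\exp\Big(-y\sum_{k,l}g_{kl}+\tfrac32y^2n\Big).$$

So $A'\ge\sum g_{kl}-\eta n$ outside an event of probability at most $\mathrm e^{-\eta^2n/6}$. Also $\int g\,\mathrm dQ\ge(1-\zeta_J)A'/(2n)$. With (18), this gives

$$\int g\,\mathrm dQ\ge u_2^2-u_1^2-C\eta\tag{19}$$

outside an event of $P_\pi$-probability at most $2\mathrm e^{-c\eta^2n}$.

Choose $\epsilon$ so small that there are at most $\mathrm e^{c\eta^2n/2}$ sets $E'$, and then choose $J$. By Step 2, with posterior probability tending to one, (19) holds for all $E'$ at once and at most $\epsilon n$ atoms are loose.

Given $E$, let $E'$ consist of $E$ and the loose atoms. An atom with $\xi_t=1$ then has $v^*(j_t)/v_t\le1/(1-\eta)$. Hence $m_t\asymp j_t$, and $n^{u_1}\le m_t\le n^{u_2}$ for large $n$. As cells have length at most $\psi/2$, integrating (17) proves the lemma. ∎

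### Proof of Theorem 2

Let $\mu(t,\mathrm dx)=\bar p_t(x)Q(\mathrm dx)$, a measure of total mass at most one. Fix $0<u'<u<u''<1$. Error terms below tend to zero in posterior probability, almost surely.

Since $\bar p_t\le2/m_t$, the pairs $(t,x)$ with $m_t\ge n^{u''}$ and $|x-x_t|\le n^{u-1}$ have mass $O(n^{u-u''})$. By Lemma 4,

$$\mu\{|x-x_t|>n^{u-1}\}\ge1-u''^2-o(1).\tag{20}$$

For the other direction, put $M=n^{u'}$ and cut the line into intervals of length $\rho=ML^2/n$. For each interval $I$ meeting $\mathcal X$, list in time order the atoms with $m_t\le M$ and $B_t\supset I$. Put into $E$ the first $\lceil ML\rceil$ of them, and all those with $x_t\in I$. There are at most $M$ of the latter, because the ball of the earliest contains all their points. Hence $\#E=O(n/L)$.

At any $x\in I$, the listed atoms outside $E$ have total mean weight at most $\{1-2/(M+\alpha+1)\}^{ML}=o(1)$. So among the pairs with $t\notin E$ and $m_t\le M$, apart from a set of mass $o(1)$, both $x_t$ and $x$ lie in $B_t$ within $\rho$ of an endpoint. If $|x-x_t|\le\psi/2$, it is the same endpoint, and $|x-x_t|\le\rho\le n^{u-1}$. By Lemma 4,

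$$\mu\{|x-x_t|\le n^{u-1}\}\ge u'^2-o(1).\tag{21}$$

Take posterior expectations in (20) and (21), and let $u',u''\to u$. This gives

$$\int\sum_i\bar w_i(x)1\{|x-X_i|\le n^{u-1}\}\,Q(\mathrm dx)\to u^2\quad\text{a.s.}\tag{22}$$

By Bernstein's inequality, almost surely for large $n$, the number of $X_i$ within $n^{u-1}$ of $x$ lies between $cn^u$ and $Cn^u$ for all $x\in\mathcal X$. Applying (22) at exponents on either side of $u$ proves (4).

If $F_x$ is non-atomic, the supremum in (5) is at least $\frac12\max_i\bar w_i(x)\ge\frac12n^{-u}\sum_{i\in\mathcal N_u(x)}\bar w_i(x)$. Thus (4) with $u<\eta$ proves (5). ∎

### Proof of Theorem 1

We follow the scheme of Stone (1977). Let $\mathrm E_n$ denote posterior expectation, and put $\mu_i=\int\bar w_i\,\mathrm dQ$. For almost every predictor sequence the following hold.

(i) $\sum_i\mu_i\to1$. For each $\eta>0$ there is $\epsilon\in(0,\eta)$ such that, for large $n$, $\sum_{i\in E}\mu_i\le\eta$ whenever $\#E\le\epsilon n$.

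(ii) $\mathrm E_n\int\sum_iw_i^2\,\mathrm dQ\to0$.

(iii) $\int\sum_i\bar w_i(x)|x-X_i|\,Q(\mathrm dx)\to0$.

Property (i) is Lemma 4 with $(u_1,u_2)=(0,1)$. Property (ii) follows from the second moment bound in Lemma 2 and from Lemma 4 with $u_1$ small and $u_2=1$. Property (iii) follows from (22) with $u$ near one. Fix such a sequence.

Let $f:\Omega\to[0,1]$ be measurable and $r(x)=\int f\,\mathrm dF_x$. Then

$$\Big|\int f\,\mathrm dG_x-r(x)\Big|\le\Big(1-\sum_iw_i(x)\Big)+\sum_iw_i(x)|r(X_i)-r(x)|+\Big|\sum_iw_i(x)\{f(Y_i)-r(X_i)\}\Big|.$$

Integrate with respect to $Q$ and $\Pi_n$. The first term tends to zero by (i).

By Lusin's theorem, $r$ is uniformly continuous outside a set of $Q$-measure below $\epsilon/2$. Almost surely, for large $n$, this set contains at most $\epsilon n$ of the $X_i$. By (i) and (iii), the second term has upper limit at most $2\eta$.

In the third term, discard the indices with $\mu_i>1/(\epsilon n)$. There are at most $\epsilon n$ of them, so this costs at most $\eta$. Recall that the posterior of the weights does not involve the responses. What remains is therefore a function of the independent $Y_i$ whose mean tends to zero, by (ii) and the Cauchy–Schwarz inequality. Changing $Y_i$ changes it by at most $\mu_i$, and the retained indices satisfy $\sum\mu_i^2\le1/(\epsilon n)$. By the bounded differences inequality (McDiarmid 1989), it tends to zero almost surely.

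Thus $\mathrm E_n\int|\int f\,\mathrm dG_x-\int f\,\mathrm dF_x|\,Q(\mathrm dx)\to0$ almost surely. Applying this to a countable convergence-determining family of functions gives $\mathrm E_n\ell(\mathcal G,\mathcal F)\to0$. ∎

### Proof of Corollary 1

The curve $\mathsf h$ is continuous, preserves Lebesgue measure, and satisfies $\mathsf T(\mathsf h(t))=t$ for almost every $t$. Hence $\mathsf T(X_i)$ has the positive continuous density $q\circ\mathsf h$, and it determines $X_i$. Apply Theorem 1 to the pairs $(\mathsf T(X_i),Y_i)$. ∎

### Proof of Lemma 5

For $R\subset\mathcal X$ let $R^\psi=\bigcup_{x\in R}B(x)$. We first show that for $\delta\le1$ the sets $R^\psi$ are covered by at most $\exp(C\delta^{1-1/\kappa})$ brackets $O^-\subset R^\psi\subset O^+$ with $H(O^+\setminus O^-)\le\delta$.

By cutting $\mathcal X$ into finitely many pieces and translating, we may assume that $R$ lies within $\psi/2$ of the origin. Then $R^\psi$ is star-shaped, and its radial function is the supremum of those of the balls $B(x)$, $x\in R$. These functions are uniformly bounded and Lipschitz. For Euclidean distance they also have uniformly bounded second derivatives. In each of finitely many charts of the sphere, their supremum then becomes convex after a fixed quadratic is added.

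On a cube in $\Re^{p-1}$, a uniformly bounded and uniformly Lipschitz class has supremum norm entropy $O(\delta^{-(p-1)})$ (Kolmogorov and Tikhomirov 1959). If its members are also convex, the entropy is $O(\delta^{-(p-1)/2})$ (Bronshtein 1976). This gives the brackets.

Let $O_t=(\mathcal X\setminus\bigcup_{s<t}B(\Gamma_s))^\psi$. These sets decrease, and on the event of the lemma $\Gamma_t\in O_t\setminus O_{t+1}$. Take $\delta=N^{-\kappa}$, and split the times into $b=\lceil N^\kappa\rceil$ consecutive blocks of sizes $N_l\le2N/b$. Choose a bracket for $O_t$ at the start of each block and at $t=N+1$. There are at most $\exp\{C(b+1)N^{1-\kappa}\}\le C^N$ choices.

Fix a choice that can occur. The locations in block $l$ must lie in a fixed set, namely the $l$th upper bracket minus the next lower bracket. The $H$-measures $H_l$ of these sets satisfy $\sum_lH_l\le1+2b\delta\le5$. The probability for this choice is therefore at most

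$$\prod_lH_l^{N_l}\le\prod_l(5N_l/N)^{N_l}\le(10/b)^N.$$

Summing over the choices proves the lemma. ∎

### Proof of Theorem 3, and of Theorem 5 for $p\ge2$

*Lower bound for $Z_n$.* Put $\delta=n^{-\kappa}$. For Euclidean distance, allow for subject $i$ the centers in

$$X_i-(\psi,0,\dots,0)+(\delta,2\delta)\times(-c\sqrt\delta,c\sqrt\delta)^{p-1},$$

with $c$ small, and let $R=C([-\delta,\delta]\times[-\sqrt\delta,\sqrt\delta]^{p-1})$, with $C$ large. For maximum distance, allow the centers in $X_i-(\psi,\dots,\psi)+(0,\delta)^p$, and let $R=[-p\delta,p\delta]^p$.

In both cases the allowed set and $R$ have volume of order $1/n$. Every allowed ball contains $X_i$, and its points $x$ with $\varphi(x)>\varphi(X_i)-\delta$ lie in $X_i+R$.

Consider the increasing orders of the vectors $(T_i)$ with $T_i\in(\varphi(X_i)-\delta,\varphi(X_i))$. These vectors fill a volume $\delta^n$ in $[-1,p]^n$, so there are at least $n!\{\delta/(p+1)\}^n$ such orders. For these orders and allowed centers, the count $m_t$ of subject $i$ is at most the number $N_i^*$ of sample points in $X_i+R$. By (2),

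$$Z_n\ge(c\delta)^n\prod_i(N_i^*)^{-2}.$$

Tile space by translates of $R$. At most $Cn$ tiles meet $\mathcal X$, each with probability at most $C/n$. Let $n_b$ be the count of tile $b$, and $n_b^*$ the total count of the $3^p$ tiles around it. Then

$$\prod_iN_i^*\le\prod_b(n_b^*)^{n_b}\le\exp\Big(\sum_bn_b^*\Big)\prod_bn_b^{n_b}\le C^n\prod_bn_b^{n_b}.$$

There are at most $C^n$ count vectors, each with multinomial probability at most $C^n/\prod_bn_b^{n_b}$. So $\mathrm E\prod_bn_b^{n_b}\le C^n$. Almost surely, for large $n$, it follows that

$$Z_n\ge(cn^{-\kappa})^n.\tag{23}$$

*Upper bound.* By the proof of Lemma 2, the gaps between occupied indices are conditionally independent and geometric, with success probabilities $D_t/|\mathcal X'|\ge c$. Hence $\Pi_n(\max_iK_i>C_1n)\le\mathrm e^{-n}$ for a constant $C_1$.

For $0<\epsilon\le1$ let $\mathcal E=\{\int p_*\,\mathrm dQ\le\epsilon\}$. With the expectation on the right taken under the prior,

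$$\mathrm E\{Z_n\Pi_n(\mathcal E,\max_iK_i\le C_1n)\}=n!\sum_{h_1<\dots<h_n\le C_1n}\mathrm E\Big\{1_{\mathcal E}\int\prod_tp_{h_t}(x_t)\,Q(\mathrm dx_t)\Big\}.\tag{24}$$

Fix one of the at most $2^{C_1n}$ index sets. For points $x_t\in B_t$, define $l_t\ge1$ by $2^{l_t-1}\le m_t<2^{l_t}$. We have $\prod_tp_{h_t}(x_t)\le\prod_tV_{h_t}(1-V_{h_t})^{m_t-1}$, and therefore

$$\prod_tp_{h_t}(x_t)\le\prod_tp_*(x_t)^{1/4}\prod_t\big\{V_{h_t}(1-V_{h_t})^{2^{l_t-1}-1}\big\}^{3/4}.\tag{25}$$

A *color* is a pair $\chi=(l,j)$ with $1\le j\le2^{l+1}$. Give each $t$ a color $\chi_t$ with first entry $l_t$. Call the coloring *proper* if $x_s\notin B_t$ whenever $s>t$ and $\chi_s=\chi_t$. When the colors are chosen in the order $t=n,\dots,1$, fewer than $2^{l_t}$ are forbidden at step $t$. So there are at least $\prod_t2^{l_t}$ proper colorings.

We may thus bound the integrand in (24) by a sum over all color sequences. The term for a sequence is $\prod_t2^{-l_t}1\{x_t\in A_t\}$ times the right side of (25), where $l_t$ is now read from $\chi_t$ and

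$$A_t=(\mathcal X\cap B_t)\setminus\bigcup_{s<t:\,\chi_s=\chi_t}B_s .$$

Fix a color sequence in which $\chi$ is used $N_\chi$ times. The sets $A_t$ of one color are disjoint, and $\int p_*^{1/4}\,\mathrm dQ\le\epsilon^{1/4}$ on $\mathcal E$. By the inequality of arithmetic and geometric means, on $\mathcal E$,

$$\prod_{t:\chi_t=\chi}\int_{A_t}p_*^{1/4}\,\mathrm dQ\le\Big(\frac{\epsilon^{1/4}}{N_\chi}\Big)^{N_\chi}1\{A_t\ne\emptyset\text{ whenever }\chi_t=\chi\}.$$

These indicators are independent of one another and of the sticks, and Lemma 5 bounds their means. The $t$th stick factor in (25) has mean at most $C2^{-7l_t/4}$. Hence (24) is at most

$$n!\,(C\epsilon^{1/4})^n\sum_{\chi_1,\dots,\chi_n}\prod_t2^{-11l_t/4}\prod_\chi N_\chi^{-(1+\kappa)N_\chi}.$$

The numbers $P(l,j)=2^{-l-1}/\{l(l+1)\}$ form a probability distribution on the colors. Empirical frequencies maximize the likelihood, so $\prod_\chi N_\chi^{N_\chi}\ge n^n\prod_tP(\chi_t)$. The sum now factors, and (24) is at most

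$$(C\epsilon^{1/4}n^{-\kappa})^n\Big(\sum_{l\ge1}l^42^{(\kappa-3/4)l}\Big)^n\le(C\epsilon^{1/4}n^{-\kappa})^n,$$

because $\kappa\le2/3$. Taking $\epsilon=1$ completes the proof of Theorem 5. Taking $\epsilon$ small and comparing with (23) proves (6).

*Inconsistency.* The set $\mathcal A$ of probability measures having an atom of mass at least $c/2$ is weakly closed. Indeed, along a convergent sequence these atoms stay in a compact set by tightness, and any limit point of them has mass at least $c/2$ under the limit measure. So $d_P(F_x,\mathcal A)>0$ when $F_x$ is non-atomic.

If $\int p_*\,\mathrm dQ>c$, then $G_x\in\mathcal A$ on a set of $Q$-measure at least $c/2$. The loss is then at least

$$\inf\Big\{\int_Sd_P(F_x,\mathcal A)\,Q(\mathrm dx):Q(S)\ge c/2\Big\},$$

which is positive. ∎

### Proof of Theorem 4

Constants in this proof do not depend on $\psi$. Balls that miss $\mathcal X$ play no role, so we may take $\mathcal X'=[-\psi,1+\psi]^p$.

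Almost surely, for large $n$, all distances between the $X_i$ exceed $n^{-4}$. No tie is then possible when $\psi\le n^{-4}/2$. Hence the normalizing constant of the posterior is at least $n^{-5\beta}$.

Let $\mathcal E=\{\int p_*\,\mathrm dQ\le1/(2+2\alpha)\}$. We bound, given $\psi$, the prior probability that $\mathcal E$ occurs and there are no ties.

Suppose $\psi\ge L^{-2}$. The absence of ties forces some $K_i\ge n$. Since $H(B(x))\ge cL^{-2p}$, this has probability at most $n\exp(-cnL^{-2p})$.

Suppose $\psi<L^{-2}$. Cut $\mathcal X$ into equal cubes with side between $2\psi$ and $4\psi$, and divide them into $2^p$ parity classes. Within a class, the cubes have disjoint $\psi$-neighborhoods, so the integrals of $p_*$ over them are independent. Each integral is at most $C\psi^p$. Also $\mathrm Ep_*(x)\ge1/(1+\alpha)$, the mean of the first stick. Hoeffding's inequality gives $\Pr(\mathcal E\mid\psi)\le2^p\exp(-cL^{2p})$.

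Both bounds are smaller than any power of $n$, so $\Pi_n(\mathcal E)\to0$ almost surely. The last part of the preceding proof now applies. ∎
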